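# Difference-of-Convex Complexity of Piecewise Linear Functions: A Routing Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every continuous piecewise linear function is a difference of two maxima of affine functions. We determine the worst-case growth exponent of this representation in every fixed dimension $d$. For a function with $k$ affine components, we prove that $O_d(k^{d+1}\log^{d-1}k)$ terms suffice, improving the previous bound $O_d(k^{2d})$. Some functions require $k^{d+1-o(1)}$ terms, so the exponent $d+1$ is optimal. The upper bound is exact on all of $\mathbb R^d$, needs no general-position assumption, and extends to vector-valued maps with one shared subtracted function. The proof converts the decision tree of randomized quickselect into a single top-1 router. The resulting router also gives uniform softmax approximations whose size does not depend on the accuracy.

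## I. Introduction

Continuous piecewise linear (CPWL) functions are the functions computed by ReLU and maxout networks. Each can be written as $g-h$, where $g$ and $h$ are maxima of finitely many affine functions [1], [2]. This difference-of-convex (DC) form underlies the universality of maxout networks [3], the description of networks as tropical rational maps [4], and piecewise linear regression methods [5]. Its existence, however, does not tell us how many terms it needs.

A natural size parameter for a CPWL function is its number $k$ of distinct affine components. The construction of Hertrich, Basu, Di Summa and Skutella [6] compares all pairs of components and uses $O_d(k^{2d})$ terms. The function itself has only $O_d(k^{d+1})$ linear regions [7]. Brandenburg, Grillo and Hertrich [8] pose the problem of finding decompositions with as few pieces as possible. Even in the worst case, the published bounds leave open ***whether convexity forces a larger exponent than the function itself has***.

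Top-1 routing gives a convenient way to study this gap. A DC decomposition can be read off from any list of affine scores whose winner always names a correct component. We ask: ***for fixed $d$, what is the smallest exponent $e$ such that $k^{e+o(1)}$ terms suffice for every CPWL function with $k$ components?***

There are three obstacles to improving on $e=2d$.

- **Irrelevant comparisons.** Most of the $\binom k2$ comparisons do not affect the function at a given point, but the relevant ones change from point to point.
- **Global convexity.** A small partition into convex sets need not be induced by the maximum of a small list of scores.
- **Ties.** Many components can agree along one flat. Subdivisions on different sides of that flat must then fit together exactly.

We show that the answer is $e=d+1$. The contributions are as follows.

- **From decision trees to routers.** A three-way linear decision tree can be flattened into one router, at a cost additive over its leaves. Ties reduce to problems of smaller dimension (Section IV).
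- **A count for adaptive comparisons.** We bound the weighted number of ways in which the comparisons made by quickselect can meet at a point (Section V-A).
- **The optimal exponent.** We prove the upper bound $O_d(k^{d+1}\log^{d-1}k)$ and a lower bound $k^{d+1-o(1)}$ (Section V-B).
- **Smooth models of the same size.** Replacing the maximum by a softmax gives an error bound that is uniform on $\mathbb R^d$, including at routing boundaries (Section VI).

## II. Related Work

### A. Representations of Piecewise Linear Functions

The existence of piecewise linear DC decompositions is classical [1], [2]. The closest earlier result is that of Hertrich et al. [6], who state a bound of $k^{2d+1}$ pieces. Their construction gives $O_d(k^{2d})$, the best published general bound in terms of $k$ that we know.

Tran and Wang [9] study minimal tropical rational representations, particularly in the plane. Brandenburg et al. [8] show that this approach does not extend to higher dimensions. They also describe the polyhedron of decompositions supported on a prescribed polyhedral complex. Here the main task is to find a suitable complex. Chen, Garudadri and Rao [10] bound the size of ReLU networks for CPWL functions, but expanding such networks into DC form can greatly increase their size.

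Balogh et al. [11] construct monotone paths with $k^{2-o(1)}$ turns in arrangements of $k$ lines. Zanotti [7] uses them to obtain functions with $k^{d+1-o(1)}$ linear regions. Our lower-bound example follows that construction, and we verify that it forces equally many DC terms. The upper bound is the main new result.

### B. Power Diagrams and Randomized Geometry

Partitions induced by a maximum of affine functions are power diagrams [12]. Refining a subdivision until it is induced by a convex function is a classical operation in toric geometry [13]. We need quantitative control of such a refinement.

Our tree is Hoare's quickselect [14], analyzed in the spirit of the randomized space partitions of Paterson and Yao [15]. The count uses the sampling and moment method of Clarkson and Shor [16] and Chazelle and Friedman [17], together with bottom-vertex triangulations [18]. It also uses the zone theorem [19] to count vertical visibilities, as in work on vertical decompositions [20].

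## III. Preliminaries and Routing Formulation

Throughout, $d\ge1$ is fixed, $D=d+1$, and $\log$ has base two. Constants in $O_d$ depend only on $d$. Appendix A summarizes the notation.

### A. Components and DC Complexity

**Definition III.1 (Continuous selection).** A map $F:\mathbb R^d\to\mathbb R^o$ is a *continuous selection* of distinct affine maps $A_1,\dots,A_k$ if it is continuous and $F(x)\in\{A_1(x),\dots,A_k(x)\}$ for every $x$. The $A_i$ are its *components*. These maps are exactly the CPWL maps. Scalar components are written $\ell_i$.

**Definition III.2 (DC complexity).** For a scalar CPWL function $f$, let $\operatorname{dc}(f)$ be the least $s$ such that $f=g-h$, with each of $g,h$ a maximum of at most $s$ affine functions. Let $\Delta_d(k)$ be the largest value of $\operatorname{dc}(f)$ over functions on $\mathbb R^d$ with at most $k$ components.

A point $x$ is *generic* if the values $\ell_i(x)$ are pairwise distinct. These values then order the indices. An *interval at $x$* is a nonempty set of indices that are consecutive in this order.

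### B. Routers

**Definition III.3 (Router).** A *router of size $s$* is a list of affine scores $r_1,\dots,r_s$ with labels $i_1,\dots,i_s$. Labels may repeat. The router is *correct for $F$ at $x$* if
$$r_t(x)=\max_u r_u(x)\quad\Longrightarrow\quad F(x)=A_{i_t}(x).$$
It is *correct near* a set if it is correct on an open neighborhood of that set. Let $\rho(F)$ be the least size of a router that is correct everywhere.

A router is thus a top-1 mixture of affine experts that computes $F$ exactly. The next example shows why a bound on linear regions does not by itself give a comparable bound on DC complexity.

**Example III.4 (Few regions, many terms).** Let $S=\{1,\dots,n\}$ and define
$$f(x,y,z)=\begin{cases}\min\{z,\operatorname{dist}(x,S)\},&z\ge0,\\ \min\{-z,\operatorname{dist}(y,S)\},&z\le0.\end{cases}$$
This function is affine on each of $8n$ convex sets covering $\mathbb R^3$.

If $f=g-h$, then $f$ is concave on each cell of $g$. The interior of a cell therefore avoids the plane $z=0$ and the half-planes $\{x=i,z>0\}$ and $\{y=i,z<0\}$ for $i\in S$. The cells of $g$ meet face to face. Hence each facet in $z=0$ lies in one rectangle of the grid defined by $S$, and $g$ needs at least $(n+1)^2$ terms.

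### C. Tangent Functions

Let $\varphi$ be a continuous selection of distinct *linear* forms $(\ell_i)_{i\in I}$ on $V=\mathbb R^D$. In this homogeneous setting, router scores are required to be linear. Define
$$Z(x)=\{i\in I:\ell_i(x)=\varphi(x)\},\qquad \Lambda_I=\{x:\ell_i(x)=\ell_j(x)\text{ for all }i,j\in I\}.$$
We call $Z(x)$ the *tie set* at $x$.

**Lemma III.5 (Tangent functions).**

1. The function $\varphi$ is positively homogeneous, and $\varphi(y+u)=\varphi(y)+\ell_i(u)$ for $u\in\Lambda_I$ and $i\in I$.
2. The *tangent function* $\varphi_x(y)=\lim_{\theta\downarrow0}(\varphi(x+\theta y)-\varphi(x))/\theta$ is a continuous selection of $(\ell_i)_{i\in Z(x)}$. It agrees with $\varphi$ near $x$.
3. If $Z(x)$ is constant on a nonempty convex set $P$, then $\varphi_x$ is the same function for all $x\in P$. We denote it by $\varphi_P$.

*Proof.* See Appendix B.

### D. Results Used from the Literature

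- **(F1) Max–min representation [21].** Every continuous selection of scalar affine functions $\ell_1,\dots,\ell_k$ on $\mathbb R^d$ equals $\max_{S\in\mathcal S}\min_{i\in S}\ell_i$ for some family $\mathcal S$ of nonempty index sets.
- **(F2) Hoffman's bound [22].** If finitely many affine inequalities $\alpha_u\le0$ define a nonempty set $P$, then there is $c$ such that $\operatorname{dist}(x,P)\le c\max_u\max\{\alpha_u(x),0\}$ for all $x$.
- **(F3) Zone theorem [19].** In an arrangement of $N$ hyperplanes in $\mathbb R^n$, the cells that meet one further hyperplane have $O_n(N^{n-1})$ faces in total.
- **(F4) Bottom-vertex triangulation [18].** For a complete flag $E_0\subset\dots\subset E_n$ of faces of an $n$-polytope, let $v_u$ be the lexicographically least point of $E_u$. The flags for which $v_0,\dots,v_n$ are distinct give $n$-simplices $\operatorname{conv}(v_0,\dots,v_n)$ that triangulate the polytope.
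- **(F5) Long monotone paths [11].** There is $c>0$ such that, for all large $n$, some continuous selection of $n$ affine functions on $\mathbb R$ has at least $n^{2-c/\sqrt{\log n}}$ breakpoints.

## IV. The Geometric Structure of Exact Routing

We first reduce DC decomposition to routing, and then reduce routing to the construction of a decision tree.

**Theorem IV.1 (Routers give DC decompositions).** Every CPWL map $F$ has a correct router of size $\rho(F)$ that satisfies, with $h=\max_t r_t$,
$$\|A_{i_t}(x)-F(x)\|_\infty\le h(x)-r_t(x)\qquad\text{for all }x,t. \tag{1}$$
For every output coordinate $c$, this router gives
$$F_c=\max_t\,(r_t+A_{i_t,c})-h. \tag{2}$$
In particular, $\operatorname{dc}(f)\le\rho(f)$ for scalar $f$.

*Proof.* See Appendix C.

A *sign tree* is a finite tree whose internal nodes test whether a linear form is negative, zero or positive. We identify each node with the convex set of points that reach it, and omit empty nodes.

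**Theorem IV.2 (Flattening a sign tree).** Let $\varphi$ be a continuous selection of distinct linear forms $(\ell_i)_{i\in I}$ on $\mathbb R^D$, with $|I|\ge2$. If the tie set is constant on every leaf of a sign tree, then
$$\rho(\varphi)\le 2D\sum_{\text{leaves }P\not\subseteq\Lambda_I}\rho(\varphi_P).$$

*Proof.* See Appendix D.

**Remark IV.3 (Role of the zero branches).** A router for the zero branch is correct on a neighborhood of the splitting hyperplane. The switch to either side can take place inside that neighborhood, where both routers involved are correct. Their sizes therefore add. This requires paying for the whole tangent function at each lower-dimensional leaf, which accounts for the grid in Example III.4.

## V. Decomposition Size via Randomized Selection

### A. Counting the Comparisons of Quickselect

**Definition V.1 (Quickselect tree).** Fix an ordering $\pi$ of the indices. The tree $\mathcal Q_\pi(\varphi,I)$ starts with candidate set $J=I$ and repeats these steps.

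1. Take the first element $p$ of $J$ under $\pi$ as the *pivot*.
2. Test the sign of $\ell_b-\ell_p$ for every $b\in J\setminus\{p\}$. This partitions $J$ into $J^-,J^0,J^+$, with $p\in J^0$.
3. If $\varphi=\ell_p$, stop. If $\varphi>\ell_p$, continue with $J^+$. If $\varphi<\ell_p$, continue with $J^-$.

**Proposition V.2.** The outcome of step 3 is determined by the preceding tests, so $\mathcal Q_\pi(\varphi,I)$ is a sign tree. On each leaf, the tie set equals the final set $J^0$.

*Proof.* See Appendix E.

Vertices of the resulting partition are defined by $d$ comparisons, which may involve several pivots. We record them as follows. The offsets in the definition will be used to separate ties.

**Definition V.3 (Tower).** Consider $m$ affine functions $(\ell_i)_{i\in I}$ on an affine space of dimension $d$. A *shape* consists of positive integers $e_1+\dots+e_L=d$ and real offsets $\delta_{t,v}$ for $1\le t\le L$ and $1\le v\le e_t$.

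A *tower* of this shape is a choice of pivots $p_t\in I$ and partners $b_{t,v}\in I\setminus\{p_t\}$ such that the equations
$$\ell_{b_{t,v}}(y)-\ell_{p_t}(y)=\delta_{t,v}$$
have a unique solution $y$, and $y$ is generic. Let $W_t$ be the smallest interval at $y$ containing all pivots and partners of levels $t,\dots,L$. The *weight* of the tower is $\prod_{t=1}^L|W_t|^{-1}$.

**Theorem V.4 (Total weight of towers).** The towers of any fixed shape have total weight
$$O_d\big(m^{d+1}(\log 2m)^{L-1}\big),$$
uniformly in the functions and offsets.

*Proof.* See Appendix F.

**Remark V.5 (Meaning of the weights).** A tower can involve $2d$ different indices, which is the source of the exponent $2d$ in the all-pairs construction. Quickselect uses a tower only if each $p_t$ comes first in $W_t$ under $\pi$. For random $\pi$, the weight bounds the probability that the tower is used.

### B. Upper and Lower Bounds

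**Theorem V.6 (Upper bound).** Every CPWL map $F:\mathbb R^d\to\mathbb R^o$ with $k\ge2$ components satisfies
$$\rho(F)=O_d\big(k^{d+1}\log^{d-1}k\big).$$
Consequently, $F_c=g_c-h$ for all output coordinates $c$, where $h$ is shared and each of $h,g_1,\dots,g_o$ is a maximum of that many affine functions.

*Proof.* See Appendix G.

**Theorem V.7 (Lower bound).** There is $c_d>0$ such that, for all large $k$, some $f:\mathbb R^d\to\mathbb R$ with at most $k$ components satisfies
$$\operatorname{dc}(f)\ge k^{d+1}\,2^{-c_d\sqrt{\log k}}.$$

*Proof.* See Appendix H.

**Corollary V.8 (Optimal exponent).** For every fixed $d\ge1$,
$$\lim_{k\to\infty}\frac{\log\Delta_d(k)}{\log k}=d+1.$$
Equivalently, a difference of two maxout units needs rank $k^{d+1+o(1)}$ in the worst case. The same exponent holds for the number of experts in an exact top-1 mixture of affine experts.

## VI. Uniform Approximation at Positive Temperature

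Inequality (1) says that an expert can be inaccurate only where its score is low. This controls two smooth versions of the representation: softmax mixtures and the differences of log-sum-exp functions studied in [23].

**Theorem VI.1 (Smooth representations).** Take a router of size $s$ satisfying (1). For $\tau>0$, put
$$w_t(x)=\frac{e^{r_t(x)/\tau}}{\sum_u e^{r_u(x)/\tau}},\qquad \operatorname{LSE}_\tau(a_t)=\tau\ln\sum_t e^{a_t/\tau}.$$
The following bounds hold on all of $\mathbb R^d$.

- **Softmax mixture:** $\big\|\sum_t w_tA_{i_t}-F\big\|_\infty\le\tau\ln s$.
- **Log-sum-exp difference:** $\big|\operatorname{LSE}_\tau(r_t+A_{i_t,c})-\operatorname{LSE}_\tau(r_t)-F_c\big|\le\tau\ln s$ for every $c$.

*Proof.* See Appendix I.

Both smooth models therefore reach any prescribed accuracy with $O_d(k^{d+1}\log^{d-1}k)$ terms.

## VII. Conclusion

In fixed dimension $d$, the worst-case DC complexity of a function with $k$ affine components is $k^{d+1+o(1)}$. Its exponent equals that of the maximum number of linear regions.

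A factor $2^{O_d(\sqrt{\log k})}$ remains between our bounds. It is already present for $d=1$, where the question is the monotone path problem. We have not bounded the magnitudes of the router coefficients, and the result does not address dimensions that grow with $k$.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $d$, $D=d+1$ | Input dimension and homogeneous dimension |
| $k$, $[k]$ | Number of components and the index set $\{1,\dots,k\}$ |
| $\operatorname{dc}$, $\rho$ | DC complexity and least router size |
| $Z(x)$ | Indices whose components equal the function at $x$ |
| $\Lambda_I$ | Subspace on which all components in $I$ agree |
| $\varphi_x$, $\varphi_P$ | Tangent function at a point or along a leaf |
| $\mathcal Q_\pi$ | Quickselect tree with pivot order $\pi$ |
| $W_1\supseteq\dots\supseteq W_L$ | Intervals of a tower |

## Appendix B: Proof of Lemma III.5

A continuous function on an interval that takes finitely many values is constant. Applying this to $\theta\mapsto\varphi(\theta y)/\theta$ for $\theta>0$, and to $\theta\mapsto\varphi(y+\theta u)-\theta\ell_i(u)$, proves part 1.

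By continuity, $\varphi$ selects only indices of $Z(x)$ on a ball around $x$. While $x+\theta y$ stays in that ball, the difference quotient belongs to $\{\ell_i(y):i\in Z(x)\}$ and is therefore constant in $\theta>0$. Thus $\varphi_x$ is a continuous selection of these forms. Since $x\in\Lambda_{Z(x)}$, part 1 gives
$$\varphi_x(x+w)=\varphi(x)+\varphi_x(w)=\varphi(x+w)$$
for small $w$. This proves part 2.

Finally, let $x'\in P$ be close to $x\in P$. Part 2 gives $\varphi_{x'}=(\varphi_x)_{x'}$. Since $x'\in\Lambda_{Z(x)}$, part 1 gives $(\varphi_x)_{x'}=\varphi_x$. The tangent function is locally constant on the connected set $P$, hence constant. ∎

## Appendix C: Proof of Theorem IV.1

Take a smallest correct router. Every cell $P_t=\{r_t=h\}$ is nonempty, since otherwise its score could be deleted. The map $A_{i_t}-F$ is Lipschitz and vanishes on $P_t$. Applying (F2) to the inequalities $r_u-r_t\le0$ gives a constant $M>0$ such that
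$$\|A_{i_t}-F\|_\infty\le M(h-r_t)\qquad\text{for all }t.$$
Multiplying all scores by $M$ proves (1). It follows that $r_t+A_{i_t,c}\le h+F_c$, with equality whenever $r_t=h$. This proves (2). ∎

## Appendix D: Proof of Theorem IV.2

**Lemma D.1 (Patching).** Let $X$ be compact, let $\mu_1,\dots,\mu_n$ be linear forms, and put
$$X_j=\{x\in X:\mu_j(x)=\max_i\mu_i(x)\}.$$
Suppose that for each nonempty $X_j$ there is a router $R_j$ correct near $X_j$. Then some router of size at most $\sum_j|R_j|$ is correct near $X$.

*Proof.* Discard the indices with $X_j=\varnothing$. This does not change the maximum on $X$. Let $U_j\supseteq X_j$ be an open set on which $R_j$ is correct. Add $M\mu_j$ to every score of $R_j$, keep the labels, and concatenate the lists.

On the compact set $X\setminus U_j$, the function $\max_i\mu_i-\mu_j$ is bounded below by a positive number. The original scores are bounded on $X$. For large $M$, no score from list $j$ is therefore maximal at a point of $X\setminus U_j$.

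Let $B_j$ be the set of points outside $U_j$ where a score from list $j$ is maximal. It is closed and misses $X$. Outside $\bigcup_jB_j$, every overall winner is a winner of its own list, at a point where that list is correct. ∎

*Proof of Theorem IV.2.* Choose a complement $V'$ of $\Lambda_I$. It is nonzero because the forms are distinct and $|I|\ge2$. By Lemma III.5, each $\varphi-\ell_i$ is invariant under translation by $\Lambda_I$. A correct router on $V'$ therefore extends to $V$ by projection along $\Lambda_I$. We work in $V'$.

Choose coordinates on $V'$. Let $Y$ be a facet of the cube $[-1,1]^{\dim V'}$, and let $\nu$ be the signed coordinate that equals $1$ on $Y$. For a node $P$, let $s(P)$ be the sum of $\rho(\varphi_{P'})$ over its descendant leaves $P'\not\subseteq\Lambda_I$, including $P$ if it is such a leaf.

We claim that every compact $X\subseteq Y\cap P$ has a router of size at most $s(P)$ correct near it. Empty sets need no scores. We argue upward from the leaves.

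If $P$ is a leaf and $X\ne\varnothing$, then $P\not\subseteq\Lambda_I$. By Lemma III.5, $\varphi=\varphi_P$ near every point of $P$. A smallest router for $\varphi_P$, restricted to $V'$, proves the claim.

Suppose that $P$ tests $\lambda$. Induction at the zero child gives a router correct on an open set $U\supseteq X\cap\{\lambda=0\}$. Take $U=\varnothing$ if this intersection is empty. By compactness, there is $\eta>0$ with $X\cap\{|\lambda|\le\eta\}\subseteq U$. Induction at the other children gives routers correct near $X\cap\{\lambda\ge\eta\}$ and $X\cap\{\lambda\le-\eta\}$. Lemma D.1, applied to the forms
$$0,\qquad \lambda-\eta\nu,\qquad-\lambda-\eta\nu,$$
proves the claim for $P$.

Apply the claim at the root to each of the at most $2D$ facets. Patch the resulting routers with Lemma D.1, using the signed coordinates as the forms. The result is correct on the boundary of the cube, and hence on $V'\setminus\{0\}$ by homogeneity. Every label is correct at $0$. ∎

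## Appendix E: Proof of Proposition V.2

We maintain that $Z(x)\subseteq J$ throughout the current node. After step 2, the node is the disjoint union of the three sets
$$\{x:\varphi(x)=\ell_b(x)\text{ for some }b\in J^\ast\},\qquad \ast\in\{-,0,+\}.$$
Each is relatively closed. The node is connected, so exactly one is nonempty. This determines the sign of $\varphi-\ell_p$ and places $Z(x)$ inside the corresponding part of $J$.

If that part is $J^0$, then $Z(x)=J^0$. Otherwise the invariant is preserved and the candidate set shrinks, so the procedure terminates. ∎

## Appendix F: Proof of Theorem V.4

**Lemma F.1 (Containers for short intervals).** Given $m$ affine functions on $\mathbb R^d$ and $1\le j\le2m$, there is a random list $\mathcal K$ of index sets with these properties:

1. Each interval of size at most $j$, at any generic point, is contained in a member of $\mathcal K$ with probability at least $1/2$.
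2. $\mathbb E\sum_{K\in\mathcal K}|K|^{d+2}=O_d(m^{d+1}j)$.

*Proof.* For each of the finitely many sets $W$ that occur as intervals, fix a witness $(y,\alpha,\beta)\in\mathbb R^{d+2}$ with
$$W=\{i:\alpha<\ell_i(y)<\beta\}$$
and with no $\ell_i(y)$ equal to $\alpha$ or $\beta$. Slightly perturb the constant terms of the functions so that all these strict comparisons persist and no $d+2$ graphs have a common point. The perturbed functions are used only within this lemma.

Let $B=(-b,b)^{d+2}$ contain all the witnesses. Each index $i$ defines two hyperplanes, $\alpha=\ell_i(y)$ and $\beta=\ell_i(y)$, and two open convex sets
$$H_i^+=\{\alpha,\beta>\ell_i(y)\},\qquad H_i^-=\{\alpha,\beta<\ell_i(y)\}.$$

*Free cells.* For an index set $R$, a *free cell* is a nonempty set $B\cap\bigcap_{i\in R}H_i^{\pm}$, with one sign chosen for each $i$. It is a cell of the arrangement formed by the hyperplanes of $R$ and those bounding $B$. If it contains $(y,\alpha,\beta)$, it also contains $(y,\alpha,\alpha)$. Thus every free cell meets the hyperplane $\alpha=\beta$.

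By (F3), the free cells have $O_d((|R|+1)^{d+1})$ vertices in total. Only $O_d(1)$ hyperplanes pass through any point, so only $O_d(1)$ flags start at each vertex. Triangulating the closures of the free cells by (F4) therefore gives
$$O_d\big((|R|+1)^{d+1}\big) \tag{3}$$
simplices.

*Occurrence of a simplex.* For such a simplex $\sigma$, let $Q$ consist of the indices in $R$ with a hyperplane through a vertex of $\sigma$. Then $|Q|=O_d(1)$. We say that $(\sigma,Q)$ *occurs for $R$*.

Define $K(\sigma,Q)$ to consist of all indices $i\notin Q$ for which at least one of the following holds:

- A hyperplane of $i$ passes through a vertex of $\sigma$.
- The interior of $\sigma$ is contained in neither $H_i^+$ nor $H_i^-$.

If $(\sigma,Q)$ occurs for some $R_0$, then
$$(\sigma,Q)\text{ occurs for }R\quad\Longleftrightarrow\quad Q\subseteq R\text{ and }R\cap K(\sigma,Q)=\varnothing. \tag{4}$$
Necessity follows from the definitions. For sufficiency, the right side places the interior of $\sigma$ in a free cell for $R$. At every vertex of $\sigma$, this cell has the same tight inequalities as the cell for $R_0$.

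Let $E_0\subset\dots\subset E_{d+2}$ be the flag for $R_0$ that produces $\sigma$, with bottom vertices $v_0,\dots,v_{d+2}$. The face $E_u$ is cut out by the inequalities tight at all of $v_0,\dots,v_u$. The same inequalities cut out a face $E'_u$ of the new cell, and $E'_u$ agrees with $E_u$ near $v_u$. Hence $E'_u$ has dimension $u$. By convexity, $v_u$ is its lexicographically least point. The flag $(E'_u)$ produces $\sigma$, and the associated index set is again $Q$. This proves (4).

*Sampling.* Include each index in $R$ independently with probability $q=1/(2j)$. Let $\mathcal K$ list $K(\sigma,Q)$ for the pairs that occur.

An interval $W$ of size at most $j$ avoids $R$ with probability at least $1/2$. In that case its witness lies in a free cell, and hence in one of the closed simplices $\sigma$. For every $i\in W$, the open set $\{\alpha<\ell_i(y)<\beta\}$ meets the interior of $\sigma$. Thus $W\subseteq K(\sigma,Q)$, proving property 1.

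Write $K=K(\sigma,Q)$. By (4), the pair occurs with probability $P_q=q^{|Q|}(1-q)^{|K|}$. Since $1-q\le(1-q/2)^2$,
$$|K|^{d+2}P_q\le2^{|Q|}|K|^{d+2}e^{-|K|/(4j)}P_{q/2}=O_d(j^{d+2})\,P_{q/2}.$$
By (3) and the moments of a binomial variable, the sum of $P_{q/2}$ over all pairs is $O_d((1+m/j)^{d+1})$. Since $j\le2m$, property 2 follows. ∎

*Proof of Theorem V.4.* We use induction on $L$, for all dimensions at once. If $L=1$, there are at most $m^{d+1}$ towers, each of weight at most one.

Suppose that $L\ge2$. Divide the towers into at most $\log 2m$ classes according to the power of two $j$ for which $j/2<|W_1|\le j$. Fix a class and take $\mathcal K$ from Lemma F.1.

For $K\in\mathcal K$, consider the towers in this class with $W_1\subseteq K$. Their first level can be chosen in at most $|K|^{e_1+1}$ ways. Its equations are independent and define an affine subspace of dimension $d-e_1$. The remaining levels form a tower for the functions indexed by $K$, restricted to this subspace. The intervals $W_2,\dots,W_L$ are unchanged because they lie in $K$.

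By induction, these towers have total weight at most
$$\frac2j\,|K|^{e_1+1}\cdot O_d\big(|K|^{d-e_1+1}(\log2m)^{L-2}\big).$$
Each tower in the class is counted for some $K$ with probability at least $1/2$. The weight of the class is therefore at most
$$O_d\!\left(\frac{(\log2m)^{L-2}}{j}\;\mathbb E\sum_{K\in\mathcal K}|K|^{d+2}\right)=O_d\big(m^{d+1}(\log2m)^{L-2}\big).$$
Summing over the classes completes the induction. ∎

## Appendix G: Proof of Theorem V.6

**Step 1: Reduction to a homogeneous scalar function.** Choose $w\in\mathbb R^o$ so that the affine functions $\ell_i=w\cdot A_i$ are distinct, and put $f=w\cdot F$.

Given a correct router for $f$, delete the scores whose cells have empty interior. This leaves the maximum unchanged. At generic points of a remaining cell, $f=\ell_{i_t}$ implies $F=A_{i_t}$. These points are dense in the cell, so the equality holds throughout it. Hence $\rho(F)\le\rho(f)$.

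Write $f$ in the form (F1), and replace each $\ell_i(x)=a_i\cdot x+c_i$ by $a_i\cdot x+c_ix_0$. This gives a continuous selection $\varphi$ of $k$ distinct linear forms on $\mathbb R^D$. Setting $x_0=1$ in a router shows that $\rho(f)\le\rho(\varphi)$.

As in Appendix D, we may restrict to a complement of $\Lambda_{[k]}$. If the complement is a line, two scores suffice. Otherwise the restriction can only reduce $d$ and the bound to be proved. We therefore assume that $\Lambda_{[k]}=\{0\}$.

**Step 2: Recursive flattening.** Fix an ordering $\pi$ of $[k]$. Put $\varphi_0=\varphi$ and $I_0=[k]$.

Given $\varphi_{u-1}$ and $I_{u-1}$ with $|I_{u-1}|\ge2$, choose a leaf $P_u\not\subseteq\Lambda_{I_{u-1}}$ of $\mathcal Q_\pi(\varphi_{u-1},I_{u-1})$. Let $I_u$ be its tie set and $\varphi_u$ its tangent function. Stop when $|I_T|=1$, and call $(P_1,\dots,P_T)$ an *itinerary*.

The subspace $\Lambda_{I_u}$ contains both $\Lambda_{I_{u-1}}$ and $P_u$. Its dimension increases at every stage, so $T\le D$. A single linear form has a router of size one. Proposition V.2 and Theorem IV.2 now give
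$$\rho(\varphi)\le(2D)^D\cdot\#\{\text{itineraries}\}. \tag{5}$$

**Step 3: Itineraries are determined by chains of faces.** Call a leaf $C$ of $\mathcal Q_\pi(\varphi,[k])$ a *chamber* if it contains a generic point. It is an open cone defined by the strict comparisons made on its path. We orient the corresponding forms to be positive on $C$. Its closure is pointed, because the first pivot is compared with every other index and $\Lambda_{[k]}=\{0\}$.

Let $N_\pi$ count the pairs consisting of a chamber $C$ and a complete flag
$$E_1\subset\dots\subset E_D=\overline C,\qquad \dim E_u=u,$$
of faces of its closure. We claim that
$$\#\{\text{itineraries}\}=O_d(N_\pi). \tag{6}$$

We first record a property of the run at a generic point $x$. Let $c$ be the index selected by $\varphi$ at $x$.

> (∗) If $J$ is an interval at $x$ containing $c$, then the first element of $J$ under $\pi$ is compared with every other element of $J$.

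Indeed, a pivot outside $J$ has all of $J$ on the same side as $c$. It neither stops the run nor removes an element of $J$. Some element of $J$ must therefore become a pivot while all of $J$ is still present, and it is the first one under $\pi$.

Now take an itinerary. Choose $x_u\in P_u$ for $u\le T$, and choose a generic $x_{T+1}$. Define
$$z_u=\sum_{v=1}^u\theta^{v-1}x_v,\qquad x=z_{T+1}.$$
Take $\theta>0$ small enough that, for every difference $\lambda=\ell_a-\ell_b$ and every $u$, the sign of $\lambda(z_u)$ is the first nonzero sign among $\lambda(x_1),\dots,\lambda(x_u)$, or zero if there is none.

Then $x$ is generic, and its order is the lexicographic order of the vectors $(\ell_i(x_1),\dots,\ell_i(x_{T+1}))$. For small $\theta$, repeated use of Lemma III.5 shows that $\varphi$ selects the unique element $c$ of $I_T$ at $x$. Let $C$ be the chamber containing $x$.

Every candidate set encountered in the itinerary contains $c$ and is an interval at $x$. To see the latter, note that the candidates at stage $u$ agree at $x_1,\dots,x_{u-1}$. Splitting an interval of these candidates by comparison at $x_u$ therefore gives subintervals. By (∗), every comparison made in the itinerary is one of the comparisons defining $C$.

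By the choice of $\theta$, each $z_u$ lies in $\overline C$. If $G_u$ is the smallest face containing $z_u$, then $G_1\subseteq\dots\subseteq G_T$. These faces are nonzero because $x_1\ne0$.

A form tested at stage $u$ vanishes at $x_1,\dots,x_{u-1}$, so it has the same sign at $x_u$ and $z_u$. This sign is zero if the form vanishes on $G_u$, and otherwise equals its sign on $C$. Thus $(C,G_1,\dots,G_T)$ determines every test outcome, and hence the itinerary. Every chain of faces extends to a complete flag, and each complete flag contains $O_d(1)$ such sequences. This proves (6).

**Step 4: Flags are determined by towers.** Fix a chamber $C$ and a complete flag $(E_u)$. For $1\le u\le d$, choose a defining form $\lambda_u$ of $C$ that vanishes on $E_u$ but not on $E_{u+1}$. Choose $y_u$ in the relative interior of $E_u$ for each $u\le D$, and a signed coordinate $\nu$ with $\nu(y_1)>0$.

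The matrix obtained by evaluating $\nu,\lambda_1,\dots,\lambda_d$ at $y_1,\dots,y_D$ is upper triangular with positive diagonal. Hence
$$\nu(y)=1,\qquad\lambda_u(y)=\varepsilon^u\quad(1\le u\le d) \tag{7}$$
has a unique solution $y=\sum_u\alpha_uy_u$. Back substitution shows that $\alpha_u/\varepsilon^{u-1}$ has a positive limit as $\varepsilon\downarrow0$. Thus $y\in C$ for small $\varepsilon$.

The point $y$ is also generic for small $\varepsilon$, because every nonzero linear form evaluated at $y$ is a nonzero polynomial in $\varepsilon$. There are finitely many orderings, chambers, flags and choices of forms. Fix one $\varepsilon\in(0,1)$ that works for all of them.

For fixed $\pi$, the data $(\nu,\lambda_1,\dots,\lambda_d)$ determine $y$, and hence $C$. They also determine the flag, since
$$E_u=\overline C\cap\{\lambda_u=\dots=\lambda_d=0\}.$$
Indeed, the right side is a face of dimension at most $u$ that contains $E_u$.

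Each $\lambda_u$ equals $\pm(\ell_b-\ell_p)$, where $p$ is a pivot of the run at $y$ and $b$ is a candidate at that time. Group the equations by their pivots $p_1,\dots,p_L$, listed in order of use. Then (7) defines a tower on the $d$-dimensional affine space $\{\nu=1\}$, with offsets of the form $\pm\varepsilon^u$.

There are $O_d(1)$ choices of $\nu$ and of such a shape. These choices and the tower determine $(\nu,\lambda_1,\dots,\lambda_d)$. For fixed $\pi$, the assignment from flagged chambers is therefore injective.

**Step 5: Averaging over the pivot order.** Fix $\nu$, a shape and a tower. Its point $y$ and intervals $W_t$ do not depend on $\pi$.

Suppose that it arises in Step 4 for $\pi$. When $p_t$ is the pivot, the candidate set is an interval containing all indices of levels $t,\dots,L$. It therefore contains $W_t$, so $p_t$ is first in $W_t$ under $\pi$. For $t<L$, we also have $p_t\notin W_{t+1}$, because $p_t$ is removed from the candidates.

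Choose $\pi$ uniformly at random. Conditional on $p_1,\dots,p_t$ being first in their respective intervals, the order of $W_{t+1}\subseteq W_t\setminus\{p_t\}$ remains uniform. The tower thus arises with probability at most $\prod_t|W_t|^{-1}$.

Since $L\le d$, Theorem V.4 gives
$$\mathbb E\,N_\pi=O_d\big(k^{d+1}(\log2k)^{d-1}\big).$$
Some ordering has $N_\pi$ at most this expectation. Equations (5) and (6) prove the router bound, and Theorem IV.1 gives the decomposition. ∎

## Appendix H: Proof of Theorem V.7

Put $n=\lfloor k/(4d)\rfloor$ and take a function $\phi$ from (F5). Replacing it by $-\phi$ if necessary, assume that its slope increases at breakpoints $a_1<\dots<a_N$, where
$$N\ge\tfrac12n^{2-c/\sqrt{\log n}}.$$
Choose $x_0<a_1<x_1<\dots<a_N<x_N$. After a positive scaling and a vertical shift, we have $0<\phi<1$ on $[x_0,x_N]$.

Let $\psi(z)=\operatorname{dist}(z,\{0,2,\dots,2n\})$ and define
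$$f(x,z_1,\dots,z_{d-1})=\min\{\phi(x),\psi(z_1),\dots,\psi(z_{d-1})\}.$$
This function has at most $n+(d-1)(2n+2)\le k$ components. Consider the grid
$$\Gamma=\{x_0,\dots,x_N\}\times\{1,3,\dots,2n-1\}^{d-1}.$$

The function $f$ is not concave on the segment between any two distinct points of $\Gamma$. If the points differ in a $z$-coordinate, then $f$ is positive at both endpoints and zero at an interior point. Otherwise $f=\phi$ along the segment, which crosses a breakpoint where the slope increases.

Suppose that $f=g-h$ with $g,h$ maxima of affine functions. If one term of $g$ attained the maximum at two grid points, then $g$ would be affine between them, making $f$ concave there. Hence $g$ has at least
$$|\Gamma|=(N+1)n^{d-1}\ge k^{d+1}2^{-c_d\sqrt{\log k}}$$
terms, for a suitable $c_d$ and all large $k$. ∎

## Appendix I: Proof of Theorem VI.1

The definition of the softmax weights and the entropy bound $-\sum_tw_t\ln w_t\le\ln s$ give
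$$\sum_tw_tr_t=\operatorname{LSE}_\tau(r_t)+\tau\sum_tw_t\ln w_t\ge h-\tau\ln s.$$
By (1),
$$\Big\|\sum_tw_tA_{i_t}-F\Big\|_\infty\le\sum_tw_t(h-r_t)\le\tau\ln s.$$

For any $s$ real numbers, $0\le\operatorname{LSE}_\tau(a_t)-\max_ta_t\le\tau\ln s$. Applying this to both maxima in (2) proves the second bound. ∎
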